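# One Poll per Episode: Learning the Team Optimum in Cooperative Mean-Field RL without a Simulator or Messages

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a team of one global agent and $n$ local agents. Each local agent sees only its own state and the global state, and the global agent sees the population only through anonymous polls. Earlier work on this information structure trains on a simulator and aims at an approximate Nash equilibrium. We show that the team can learn its optimum online, with no simulator and no other communication, provided that agents have memory, reward functions are known, and episodes start from independent states with fixed laws.

For horizon $H$ and dynamics in a known $d$-dimensional linear class, $T$ episodes with $k\le T$ polls *in total* give an average reward within $\tilde O(H^2d/\sqrt k)$ of the mean-field optimum. That optimum is within $H^2\sqrt{|\mathcal S_l|/n}$ of the centralized one, where $\mathcal S_l$ is the local state space. For $k\ge d^2$, the dependence on $d$ and $k$ is minimax optimal up to logarithms. At $k=T$ it cannot be improved even by a centralized learner. When the population also drives the global state, a second protocol with a shared seed has gap $\tilde O(H^4d^{9/2}/\sqrt T)$ for large, identically distributed populations. The guarantees are statistical: both protocols take exponential time.

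## 1 Introduction

Grid operators, dispatchers and federated servers steer large populations that they can barely see. Anand and Karmarkar [1] model this with a global agent that polls a few random local agents, each of which sees only its own state and the global state. They argue that these constraints put the team optimum out of reach. Their target is an $\tilde O(1/\sqrt k)$-approximate Nash equilibrium, with $k$ polls at every step. Their training procedure uses a simulator and passes policies between agents, and its sample bound grows with $\min\{|\mathcal S_l|^k,k^{2|\mathcal S_l|}\}$.

Can a team that obeys the constraints *while it learns* reach the optimum? There are two obstacles. The global agent never observes a local transition, since it cannot follow an agent over time. It also cannot tell the local agents what to try. Its only means of expression is the global state, and this channel is unknown, costly to use, and possibly of zero capacity.

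**Contributions.** We work with episodes, known rewards, independent initial states and a $d$-dimensional linear model class. Agents have memory, whereas the policies of [1] are memoryless.

1. `SIGNAL-MARL` has optimality gap $\tilde O(H^2d/\sqrt k)$, where $k\le T$ counts the polls over the whole run (Theorem 4.4). It uses no messages, no shared randomness and no observation of the team reward.
2. For $k\ge d^2$, this rate is optimal in $d$ and $k$ up to logarithms. With one poll per episode, it matches a lower bound for learners that see and control everything (Theorem 4.5).
3. `VOTE-MARL` keeps the rate $1/\sqrt T$ when the global transition depends linearly on the population, even if the global agent has no influence. It needs a shared seed, identical initial laws and large $n$ (Theorem 4.7).

**Signalling through the global state.** A channel of strength $\delta$ needs about $\delta^{-2}$ episodes per bit, and ignoring it may lose $\delta$ per episode. At a constant cost per signalling episode, this suggests a total loss of order $T^{2/3}$. We instead choose the signal by an optimistic rule under which the team's loss per episode is bounded by the signal's own strength, plus an estimation error. A strong signal is then decoded quickly, and a weak one shows that the team is already close to optimal. The bound holds even if a transmission never ends.

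### 1.1 Related Work

**Mean-field subsampling.** The works [1–4] subsample at every step. Their main results assume a simulator, and in [2] the local agents also sample their peers. Function approximation and more general dynamics are listed as open directions in [1]. We use the model of [1] but none of its theorems.

**Learning to control a population.** In [5, 6], a central learner distributes policies and observes whole individual trajectories. Bernstein and Sheldon [7] estimate an uncontrolled chain from aggregate counts.

**Coordination without messages.** Kao, Wei and Subramanian [8] obtain $\sqrt T$ regret in leader–follower MDPs. There the follower sees the leader's action, and both see the state and the reward. Multiplayer bandit algorithms communicate through actions [9, 11] or coordinate without doing so [10]. Wu, Chen and Gündüz [12] study the tradeoff between rate and reward when an MDP serves as a channel.

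**Tools.** We use Scheffé sets [13], elliptical potentials and rare switching [14], the eluder argument [15] with a linearization as in [5], exponential weights [16], and Newman's derandomization [17]. The lower bound is the hypercube construction for linear bandits [18]. Agreement through random thresholds and random orders comes from replicable learning [19, 20].

## 2 Preliminaries

We write $\mathrm{TV}$ for total variation distance. The notation $O(\cdot)$ hides absolute constants, and $\tilde O(\cdot)$ also hides powers of $\log(HT)$.

The team plays a known number $T\ge2$ of episodes, each of $H\ge2$ steps. At step $h$, the global agent has state $g_h\in\mathcal S_g$ and action $b_h\in\mathcal A_g$. Local agent $i$ has state $x_{i,h}\in\mathcal S_l$ and action $a_{i,h}\in\mathcal A_l$. All four sets are finite. As in [1], the team earns
$$r_g(g_h,b_h)+\frac1n\sum_{i}r_l(x_{i,h},g_h,a_{i,h}),$$
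and the states move independently according to
$$g_{h+1}\sim P_g(\cdot\mid g_h,b_h),\qquad x_{i,h+1}\sim P_l(\cdot\mid x_{i,h},g_h,a_{i,h}).$$
The functions $r_g,r_l$ are known and take values in $[0,1]$. They may depend on $h$, which covers truncated discounted objectives.

**Information constraints.** Everyone sees the *path* $\tau=(g_1,\dots,g_H)$ as it unfolds. Each agent also knows its own states and actions, and may remember and randomize privately. A *poll* shows the global agent the current state of one uniformly random local agent, without its identity. Nothing else is observed.

**Assumption 2.1 (Independent starts).** Each episode begins with fresh independent draws $g_1\sim\nu_g$ and $x_{i,1}\sim\nu_i$. These laws are fixed and unknown. In particular, any fixed joint initial state is allowed. We put $\nu_l=\frac1n\sum_i\nu_i$.

**Assumption 2.2 (Linear class).** The true model $\star=(\nu_g,P_g,\nu_l,P_l)$ belongs to a known class $\Theta$ that lies in an affine space of dimension $d\ge1$.

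This includes linear mixture models. It also includes the class of all tabular models, with $d\le|\mathcal S_g|^2|\mathcal A_g|+|\mathcal S_g||\mathcal S_l|^2|\mathcal A_l|$.

**Benchmark.** A *plan* $\sigma$ maps $g_{\le h}$ to a global action. A *rule* $\pi$ maps $(g_{\le h},x)$ to a distribution on local actions. A *profile* is a pair $p=(\sigma,\pi)$. In a model $m$, the local marginals along a path are
$$\mu_1^m=\nu_l^m,\qquad \mu_{h+1}^m=\sum_{x,a}\mu_h^m(x)\,\pi(a\mid g_{\le h},x)\,P_l^m(\cdot\mid x,g_h,a).$$

Let $\phi_\sigma(\tau)$ be the global return along $\tau$, and let $f^m_\pi(\tau)$ be the expected local return along $\tau$. We write $f^m_\pi(\tau,x)$ when the initial local state is $x$. The value of a profile is
$$J_m(p)=\mathbb E_{m,p}[\phi_\sigma+f^m_\pi].$$
Fix a maximizer $p_m=(\sigma_m,\pi_m)$, with value $J_m^*$, and put $f_m=f^m_{\pi_m}$.

**Definition 2.3 (Optimality gap).** The *mean-field optimum* is $J^*=J^*_\star$. The gap of a protocol is
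$$\mathrm{Gap}=J^*-\tfrac1T\,\mathbb E[\text{total team reward}].$$

**Proposition 2.4.** *Under Assumption 2.1:*

1. *Every policy, even a centralized one with full observation, has episode value at most $J^*+H^2\sqrt{|\mathcal S_l|/n}$.*
2. *Every policy that obeys the information constraints with $k'$ polls per step has episode value at most $J^*+k'H^2/n$. This includes the policies of [1].*

We prove this in Appendix A.

## 3 Algorithmic Approach: Signalling MARL

### 3.1 Overview of Approach

The global agent learns optimistically from single polls and changes its model rarely. It announces the model by alternating between two plans in the pattern of a codeword. Decoding uses only the paths, so all agents decode the same model at the same time. While they wait, the local agents learn to maximize their own rewards.

### 3.2 Algorithm Description

For a difference $v$ of models, let $\|v\|$ be half the largest $\ell_1$ norm of a row, counting the initial laws as rows. Fix an $(HT)^{-3}$-net $\mathcal M\subseteq\Theta$ with $|\mathcal M|\le(HT)^{4d}$. Set
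$$\lambda=20d\log(HT),\qquad\beta=16\lambda.$$

**Definition 3.1 (Score).** In a *test*, a random context determines a forecast $q^m$ for each $m\in\mathcal M$, and an outcome $y\sim q^\star$ is observed. With $E=\{y':q^m(y')>q^{m'}(y')\}$, put
$$X(m,m')=(\mathbf 1_E(y)-q^m(E))^2-(\mathbf 1_E(y)-q^{m'}(E))^2.$$
The *score* is $L(m)=\max_{m'}\sum X(m,m')$, summed over the tests so far. A model is *plausible* if $L(m)\le\beta$ and *refuted* if $L(m)>10\beta$.

The global agent keeps a work score and a separate signal score. Each local agent keeps its own score. Scores are never reset. If a step asks for a model from an empty set, any model is used.

**Algorithm 1: `G-WORK`** (one block, with profile $p$).

1. All agents play $p$ for $\lceil T/k\rceil$ episodes.
2. For the first episode, the global agent draws a uniform step $h$ and a fair coin, and adds one test to its work score.
   - On heads, the outcome is $g_h$. The forecasts are $P_g^m(\cdot\mid g_{h-1},b_{h-1})$, or $\nu_g^m$ if $h=1$.
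   - On tails, the outcome is a poll at step $h$. The forecasts are $\mu_h^m$.

Let $\sigma^0$ be the myopic plan, which maximizes $r_g(g_h,\cdot)$, and let $\phi=\phi_{\sigma^0}$. Then $\phi_\sigma\le\phi$ pointwise for every plan. Put $\mathcal F=\{\phi\}\cup\{f_j:j\in\mathcal M\}$. A fixed *codebook* assigns a sign $c_u(w)$ to each $u\le T$ and $w\in\mathcal M$. Rounds are numbered consecutively across transmissions.

**Algorithm 2: `G-SEND`** (round $u$, with message $w$).

1. Keep the previous *design* $(m,\sigma,j)$, unless there is none or the signal score refutes $m$. In those cases, choose a plausible $m$, a plan $\sigma$ and $j\in\mathcal M$ that maximize
$$U=\mathbb E_{m,\sigma}[\phi_\sigma+f_j]-\mathbb E_{m,\sigma^0}[f_j].$$
2. Play two episodes: $\sigma$ then $\sigma^0$ if $c_u(w)=1$, and the reverse otherwise. Make no polls.
3. Pick one of the two episodes and a step uniformly. Add that global state to the signal score, with forecasts as in the heads case above.
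4. Let $Y_u(f)$ be $f$ of the first path minus $f$ of the second. Every agent checks whether
$$\Big|\sum_{u'\in I}c_{u'}(w')\,Y_{u'}(f)\Big|>H\sqrt{2|I|\lambda}\tag{1}$$
for some $w'\in\mathcal M$, some $f\in\mathcal F$ and some interval $I$ of rounds of this transmission. If so, the first such $w'$ is *decoded*.

**Algorithm 3: `L-SOLO`** (agent $i$, in a signalling episode).

1. Among the models that have always been plausible for its score, the agent draws $m$ with probability proportional to $\exp\big(\xi\sum f_m(\tau,x_{i,1})/H\big)$. Here $\xi=\sqrt{\lambda/T}$, and the sum runs over earlier signalling episodes.
2. It follows $\pi_m$.
3. At a uniform step $h<H$, it adds a test with outcome $x_{i,h+1}$ and forecasts $P_l^{m'}(\cdot\mid x_{i,h},g_h,a_{i,h})$.

**Algorithm 4: `SIGNAL-MARL`.** Repeat until $T$ episodes have been played.

1. If there is a current model and the work score does not refute it, the global agent takes it as $w$. Otherwise it takes the plausible $w$ with the largest $J_w^*$.
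2. The agents run `G-SEND` and `L-SOLO` until a model $m$ is decoded. This becomes the current model.
3. If $m$ equals the previous model, double $R$. Otherwise set $R=1$.
4. Run $R$ blocks of `G-WORK` with profile $p_m$.

The schedule is a function of the paths, so all agents know it. There are at most $k$ blocks, and hence at most $k$ polls.

## 4 Theoretical Guarantees and Analysis

### 4.1 Guarantees on the Subroutines

The next three lemmas assume $\star\in\mathcal M$. Appendix C constructs one codebook such that, for every $\star\in\mathcal M$, a certain event $\mathcal E$ has probability at least $1-1/T$.

**Lemma 4.1 (Learning from single polls).** *On $\mathcal E$, the sum of $J^*-J_\star(p)$ over the work episodes is $O(H^2\lambda T/\sqrt k)$. The number of transmissions is $O(H^2\lambda\log T)$.*

**Lemma 4.2 (Cost of signalling).** *On $\mathcal E$, every decoded message is correct. If $K$ transmissions are started, and $\sigma_t$ is the plan in signalling episode $t$, then*
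$$\sum_t\big(J^*-J_\star(\sigma_t,\pi_\star)\big)=O\big(H\sqrt{K\lambda T}+H^2\lambda\sqrt T\big).$$

**Lemma 4.3 (Learning while waiting).** *The expected local reward in the signalling episodes, averaged over agents, is at least $\mathbb E\sum_tf_\star(\tau_t)-O(H^2\lambda\sqrt T)$.*

We prove these in Appendices B, C and D. Lemma 4.2 makes no assumption on the global agent's influence over its state.

### 4.2 Guarantees on `SIGNAL-MARL`

**Theorem 4.4 (Main theorem).** *Under Assumptions 2.1 and 2.2, for all $n\ge1$ and $1\le k\le T$, `SIGNAL-MARL` makes at most $k$ polls, at most one per episode, and has*
$$\mathrm{Gap}\le O\!\left(\frac{H^2d\,\log^{3/2}(HT)}{\sqrt k}\right).$$

By Proposition 2.4, the average reward is within $\varepsilon=\tilde O(H^2d/\sqrt k)+H^2\sqrt{|\mathcal S_l|/n}$ of the centralized optimum. The protocol is therefore also an $\varepsilon$-Nash equilibrium of the $T$-episode game with average team payoff, even against coalitions with full information.

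**Theorem 4.5 (Lower bound).** *Let $\min\{k,T\}\ge d^2$. There is a class of dimension $d$, with $H=3$, on which every protocol with at most $k$ polls has worst-case gap at least $d/(16\sqrt{\min\{k,T\}})$. This holds even if the global agent may broadcast. On one such class, a learner that observes and controls everything has worst-case gap at least $d/(16\sqrt T)$.*

Both theorems are proved in Appendix E.

**Remark 4.6 (Tradeoff in $k$).** The rate $1/\sqrt k$ of [1] reappears with a different meaning. Here $k$ counts all polls ever made, and the error is measured against the optimum. More than one poll per episode does not improve the worst-case dependence on $d$ and $T$, beyond logarithms.

### 4.3 Guarantees under Two-Way Coupling

In a power grid, the loads also move the global state. The *two-way model* has
$$g_{h+1}\sim\frac1n\sum_iP_g(\cdot\mid g_h,b_h,x_{i,h}).$$
We define $J_m$ and $J^*$ as before, with paths drawn from $\sum_x\mu_h^m(x)P_g^m(\cdot\mid g_h,b_h,x)$. Proposition 2.4(1) holds with $2H^3$ in place of $H^2$.

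The global agent may now be powerless while coordination among the local agents is essential. The population must then act as the sender, although its members hold different data.

**Theorem 4.7 (Two-way coupling).** *Consider the two-way model under Assumptions 2.1 and 2.2, with all $\nu_i$ equal. There is a protocol, `VOTE-MARL`, that uses a shared random seed, at most one poll per episode and no messages, and has*
$$\mathrm{Gap}\le\tilde O\!\left(\frac{H^4d^{9/2}}{\sqrt T}\right)+\frac{2H^3T^2}{n}.$$

The agents first try to agree through the seed alone. As long as all their behaviors produce similar paths, disagreement is cheap. Once two behaviors produce different paths, the agents replay them as the two options of a vote. Appendix F gives the protocol and the proof.

## 5 Conclusion

In the episodic setting with memory and independent starts, the communication constraints of [1] do not force the team to stop at an equilibrium. One anonymous poll per episode and the public global state suffice to learn the optimum, at the minimax rate in $d$ and $T$ up to logarithms.

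---

**Outline of the Appendices.**

- Appendix A gives two tools and proves Proposition 2.4.
- Appendices B, C and D analyze the three subroutines.
- Appendix E proves Theorems 4.4 and 4.5.
- Appendix F treats two-way coupling.
- Appendix G discusses limitations.

## A Mathematical Background and the Benchmark

We often use the *chain bound*: the TV distance between the laws of two sequences is at most the expected sum, under either law, of the TV distances between their one-step conditional laws.

For test $t$, let $e_t(m)^2$ be the expectation of $\mathrm{TV}(q^m,q^\star)^2$, conditional on everything before the context is drawn. Let $D(m)$ be the running sum of $e_t(m)^2$.

**Lemma A.1.** *Suppose $\star\in\mathcal M$. With probability at least $1-2|\mathcal M|^2e^{-\lambda}$, at all times and for all $m$,*
$$\tfrac12D(m)-\beta\le L(m)\le\tfrac32D(m)+\beta.$$
*On this event $\star$ is always plausible. Plausible models have $D\le4\beta$, unrefuted ones have $D\le22\beta$, and refuted ones have $D>6\beta$.*

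*Proof.* Let $X_t$ be adapted with $|X_t|\le1$. Since $e^z\le1+z+z^2$ for $|z|\le1$, Ville's inequality shows that, except with probability $e^{-\lambda}$,
$$\sum X_t\le\sum\mathbb E_{t-1}[X_t+X_t^2/16]+16\lambda\quad\text{at all times.}$$
Put $y_1=q^m(E)-q^\star(E)$ and $y_2=q^{m'}(E)-q^\star(E)$. Given the context, $X(m,m')$ has mean $y_1^2-y_2^2$, and its square is at most $8y_1^2+8y_2^2$.

Apply the inequality to every $X(m,m')$, using $|y_1|\le\mathrm{TV}(q^m,q^\star)$. This gives the upper bound. Apply it to every $-X(m,\star)$, for which $y_2=0$ and $y_1=\mathrm{TV}(q^m,q^\star)$. This gives the lower bound. ∎

**Lemma A.2.** *Consider at most $T$ seminorms $N_t\le\|\cdot\|$ and vectors $\|v_t\|\le1$ in a $d$-dimensional normed space. If $A>0$ and $\sum_{s<t}N_s(v_t)^2\le A$ for all $t$, then*
$$\sum_t\min\{A,N_t(v_t)^2\}\le4Ad\log(1+T/A).$$

*Proof.* By John's theorem, choose Euclidean coordinates with $|v|\le\|v\|\le\sqrt d\,|v|$. By Hahn–Banach, choose $w_t$ with $|\langle w_t,\cdot\rangle|\le N_t$ and $\langle w_t,v_t\rangle=N_t(v_t)$. Then $|w_t|^2\le d$.

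Let $G_t=AI+\sum_{s<t}w_sw_s^\top$ and $z_t=w_t^\top G_t^{-1}w_t$. Since $v_t^\top G_tv_t\le2A$, Cauchy–Schwarz gives $N_t(v_t)^2\le2Az_t$. The $t$-th summand is therefore at most $4A\log(1+z_t)$. For the final matrix $G$, the trace bound gives
$$\sum_t\log(1+z_t)=\log\det(G/A)\le d\log(1+T/A).\qquad∎$$

**Proof of Proposition 2.4.** (1) Let $W_h(g,\mu)$ be the best profile value from step $h$, given global state $g$ and local law $\mu$. Stochastic kernels contract TV, so $W_h$ is $H$-Lipschitz in $\mu$. In the two-way model, a change of $\delta$ in $\mu$ also moves the path law by at most $H\delta$, so $W_h$ is $3H^2$-Lipschitz.

Run any policy, and let $\hat\mu_h$ be the empirical local law. The joint action at step $h$ defines a randomized one-step rule. Hence $W_h(g_h,\hat\mu_h)$ is at least the stage reward plus $\mathbb E\,W_{h+1}(g_{h+1},\mu')$, where $\mu'$ is the conditional mean of $\hat\mu_{h+1}$.

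Independence and Cauchy–Schwarz give $\mathbb E\,\mathrm{TV}(\hat\mu_{h+1},\mu')\le\frac12\sqrt{|\mathcal S_l|/n}$. The same bound holds for $\hat\mu_1$ and $\nu_l$. Summing these $H$ errors proves the claim in both models.

(2) Answer all polls from an independent copy of the population that follows the same path. The global reward keeps its law. Agent $i$'s expected return changes by at most $H\cdot k'H/n$, since the two systems can be coupled unless index $i$ is polled.

Given the randomness of the copy, the polls and the global agent, the global agent now follows a plan. Against a plan, dynamic programming gives one rule that is optimal from every initial state. The modified value is therefore at most $J^*$. ∎

## B Learning from Single Polls

**Proof of Lemma 4.1.** On $\mathcal E$, the work score satisfies Lemma A.1 and decoding is correct. Appendix C proves both facts without using this lemma.

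*From marginals to transitions.* Fix a profile. For a difference of models $v=(v_g,v_l)$, define along a path
$$\alpha_h=\tfrac12\|v_g(\cdot\mid g_{h-1},b_{h-1})\|_1,\qquad
\kappa_h=\tfrac12\Big\|\sum_{x,a}\mu^\star_{h-1}(x)\,\pi(a\mid g_{<h},x)\,v_l(\cdot\mid x,g_{h-1},a)\Big\|_1.$$
For $h=1$, use the initial rows of $v$. With $\mathbb E$ taken under the true path law,
$$N(v)^2=\frac1{2H}\,\mathbb E\sum_h(\alpha_h^2+\kappa_h^2)$$
defines a seminorm $N\le\|\cdot\|$.

Now let $v=m-\star$ and $\Delta_h=\mathrm{TV}(\mu_h^m,\mu_h^\star)$, with $\Delta_0=0$. If $P^m$ is the local kernel induced at step $h-1$, then
$$\mu_h^m-\mu_h^\star=(\mu_{h-1}^m-\mu_{h-1}^\star)P^m+\mu_{h-1}^\star(P^m-P^\star).$$
It follows that
$$\kappa_h\le\Delta_h+\Delta_{h-1},\qquad\Delta_h\le\sum_{j\le h}\kappa_j.\tag{2}$$
The test of a block has $e(m)^2=\frac1{2H}\mathbb E\sum_h(\alpha_h^2+\Delta_h^2)$. So (2) gives
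$$N(v)\le2e(m),\qquad e(m)\le HN(v).\tag{3}$$
Thus separate snapshots control the transition error along the true marginals. The chain bound and (2) also give
$$|J_m(p)-J_\star(p)|\le2H\,\mathbb E\sum_h\alpha_h+\mathbb E\sum_h\Delta_h\le4H^2N(v).\tag{4}$$

*Total error.* Let $m_t$ be the model in block $t$, and let $v_t=m_t-\star$. When a stretch of $R$ blocks begins, its model is unrefuted, so $D\le22\beta$. This total includes $R-1$ blocks with the same profile, each contributing the same amount $e^2\le1$. Hence $D(m_t)\le45\beta$ throughout the stretch. By (3) and Lemma A.2 with $A=180\beta$,
$$\sum_tN_t(v_t)^2=O(\lambda^2).$$

*Reward.* The true model was plausible when $m_t$ was chosen, so $J^*_{m_t}\ge J^*$. By (4) and Cauchy–Schwarz over at most $k$ blocks, the loss is at most $\lceil T/k\rceil\cdot O(H^2\lambda\sqrt k)$.

*Transmissions.* A model has $D\le4\beta$ when chosen and $D>6\beta$ when dropped. Its blocks therefore contribute more than $2\beta$ to $\sum_te_t(m_t)^2$, which is $O(H^2\lambda^2)$ by (3). So the model changes $O(H^2\lambda)$ times. Doubling allows $O(\log T)$ transmissions between changes. ∎

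## C The Cost of Signalling

**The event and the codebook.** First draw the codebook uniformly at random. Let $w_u$ be the message in round $u$. For $w\in\mathcal M$ and $f\in\mathcal F$, consider the sequences
$$\mathbf 1\{w\ne w_u\}\,c_u(w)Y_u(f)\qquad\text{and}\qquad c_u(w_u)Y_u(f)-(\mathbb E_\sigma f-\mathbb E_{\sigma^0}f),$$
extended by zeros after the last round. Here $\sigma$ is the design's plan in round $u$, and expectations without a model refer to $\star$.

Both are martingale difference sequences with conditional range at most $2H$. For the first, this is because the paths of round $u$ do not depend on $c_u(w)$ when $w\ne w_u$.

Let $\mathcal E$ be the event that both global scores satisfy Lemma A.1, and that each of these sequences has absolute sum at most $H\sqrt{2|I|\lambda}$ on every interval $I$. By the Azuma–Hoeffding inequality,
$$\Pr(\mathcal E^c)\le12|\mathcal M|^2T^2e^{-\lambda}\le\frac1{T|\mathcal M|}.$$

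Polls occur only in work episodes, and at most once in each. The law of the global agent's observations therefore depends only on $\star$ and the codebook, and not on $n$ or the individual $\nu_i$. Summing over $\star\in\mathcal M$ shows that some codebook has $\Pr(\mathcal E^c)\le1/T$ for all $\star$ at once. We fix that codebook.

**Proof of Lemma 4.2.** On $\mathcal E$, no wrong message satisfies (1), so decoding is correct.

*A weak signal is cheap.* Fix a round with design $(m,\sigma,j)$, and define its strength by
$$\delta_u=\max_{f\in\mathcal F}|\mathbb E_\sigma f-\mathbb E_{\sigma^0}f|.$$
Its test has $e_u(m)^2=\frac1{2H}(\mathbb E_\sigma+\mathbb E_{\sigma^0})\sum_h\alpha_h^2$. Thus $e_u(m)$ is a seminorm of $m-\star$.

The triple $(\star,\sigma_\star,\star)$ was available when the design was chosen, so
$$U\ge J^*-\mathbb E_{\sigma^0}f_\star.$$
By the chain bound, replacing $m$ by $\star$ in the expectations of $U$ changes it by at most $4H^2e_u(m)$. Hence
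$$U\le\mathbb E_\sigma\phi_\sigma+\delta_u+4H^2e_u(m).$$
Together these give
$$\mathbb E_\sigma\phi_\sigma+\mathbb E_{\sigma^0}f_\star\ge J^*-\delta_u-4H^2e_u(m).$$
We also have $\mathbb E_\sigma f_\star\ge\mathbb E_{\sigma^0}f_\star-\delta_u$ and $\mathbb E_{\sigma^0}\phi\ge\mathbb E_\sigma\phi-\delta_u\ge\mathbb E_\sigma\phi_\sigma-\delta_u$. Therefore
$$\min\{J_\star(\sigma,\pi_\star),\,J_\star(\sigma^0,\pi_\star)\}\ge J^*-2\delta_u-4H^2e_u(m).\tag{5}$$

*Estimation error.* The design's model $m_u$ is always unrefuted. Lemma A.2 with $A=22\beta$ gives $\sum_ue_u(m_u)^2=O(\lambda^2)$. The last term of (5) thus sums to $O(H^2\lambda\sqrt T)$. Each discarded design contributes more than $2\beta$ to the sum of squares, so there are $O(\lambda)$ designs.

*A strong signal is brief.* Split the rounds into $O(K+\lambda)$ segments on which the transmission and the design are constant. Consider a segment with $\ell$ rounds and strength $\delta\le H$. Its first $\ell-1$ rounds did not trigger (1). On $\mathcal E$, this forces
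$$(\ell-1)\delta\le2H\sqrt{2(\ell-1)\lambda},$$
so $\ell\delta\le4H\sqrt{\ell\lambda}$. By Cauchy–Schwarz, $\sum_u\delta_u=O(H\sqrt{(K+\lambda)\lambda T})$.

Summing (5) proves the lemma. An unfinished final round costs at most $2H$. ∎

## D Learning while Waiting

**Proof of Lemma 4.3.** Fix agent $i$. Its score satisfies Lemma A.1 except with probability $1/T$, and the exception contributes $O(H^2)$ below.

Let $Z_t$ be the total weight of its remaining models, and let $\omega_t$ be its sampling distribution. Removing models only lowers $Z_t$. Hoeffding's lemma therefore gives
$$\log Z_{t+1}-\log Z_t\le\frac\xi H\sum_m\omega_t(m)f_m(\tau_t,x_{i,1})+\frac{\xi^2}8.$$
Since $\star$ is never removed,
$$\sum_tf_\star(\tau_t,x_{i,1})-\sum_t\sum_m\omega_t(m)f_m(\tau_t,x_{i,1})\le2H\sqrt{\lambda T}.$$

Given the past, the drawn model $m_t$ is independent of $(\tau_t,x_{i,1})$, and the agent does not affect the path. Condition also on $m_t$. Then $e_t(m)$ is the root mean square TV distance between $P_l^m$ and $P_l^\star$ at a random step of the agent's trajectory, which is a seminorm of $m-\star$.

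By the chain bound, the agent's expected return is within $H^2e_t(m_t)$ of the expectation of $f_{m_t}(\tau_t,x_{i,1})$. Since $m_t$ is plausible, Lemma A.2 gives $\sum_te_t(m_t)=O(\lambda\sqrt T)$. Take expectations and average over $i$, using $\nu_l=\frac1n\sum_i\nu_i$. ∎

## E Proofs of the Upper and Lower Bounds

**Proof of Theorem 4.4.** Suppose first that $\star\in\mathcal M$. In a signalling episode, $\phi_{\sigma_t}(\tau_t)+f_\star(\tau_t)$ has conditional mean $J_\star(\sigma_t,\pi_\star)$. The complement of $\mathcal E$ costs at most $2H$. Lemmas 4.1–4.3 therefore give
$$T\cdot\mathrm{Gap}\le O\big(H^2\lambda T/\sqrt k+H^2\lambda\sqrt{T\log T}\big).$$
Since $k\le T$, this is the claimed bound.

In general, choose $m\in\mathcal M$ within $(HT)^{-3}$ of $\star$. Pass each initial local state through the kernel of a maximal coupling of $\nu_l$ and $\nu_l^m$. This gives a second system, whose model is $m$. Run the protocol in both systems with the same randomness and maximally coupled transitions.

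Track the global agent, one uniformly random tagged agent, and each polled agent during the episode of its poll. A polled agent's behavior in that episode does not depend on its private past. The global and tagged rewards therefore agree unless one of at most $3HT$ tracked draws differs. This has probability at most $3(HT)^{-2}$.

The expected average rewards thus differ by $O(1/T)$. By (4), so do $J^*$ and $J_m^*$. ∎

**Proof of Theorem 4.5.** Let $z\in\{\pm1\}^d$ be unknown, and let $\Delta=1/(8\sqrt k)$. The local agents have one action. At step 1, the global agent chooses $b\in\{\pm1\}^d$, which becomes $g_2$. The local states at step 3 are independent $\mathrm{Bernoulli}(\frac12+\Delta\langle z,b\rangle)$ variables, and their average is the only reward. Everything else is deterministic.

All these means lie in $[\frac14,\frac34]$, and each poll reveals at most one new variable. Flipping one coordinate of $z$ therefore changes the law of the global agent's observations by at most $64k\Delta^2/3=1/3$ in KL divergence. By Pinsker's inequality, the TV distance is less than $1/2$.

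For uniform $z$, each coordinate of $b$ is then wrong with probability at least $1/4$ in every episode. A wrong coordinate costs $2\Delta$, so the average gap is at least $d\Delta/2=d/(16\sqrt k)$.

For the bound in $T$, place a single such variable in $g_3$ instead, and take $\Delta=1/(8\sqrt T)$. Every learner sees at most $T$ of these variables, so the same argument applies. ∎

## F Extension to Two-Way Coupling

We define `VOTE-MARL` and prove Theorem 4.7. Set
$$\bar\ell=\lceil\log_4T\rceil,\qquad S=\lceil2\lambda\rceil(\bar\ell+1),\qquad M=24\lambda S.$$
Let $B$ be the least power of 4 that is at least $2^{14}H^6S^3M^2\lambda$, so that $B=\tilde O(H^6d^8)$. Put
$$u_j=B4^j,\qquad\epsilon(u)=H\sqrt{2\lambda/u},\qquad\eta(u)=H\sqrt{B/u}.$$
Then $\epsilon\le\eta$ and $\eta(u_j)=H2^{-j}$.

The *distance* between two path laws, true or empirical, is the largest difference in the mean of $\phi$, $\phi_{\sigma_j}$ or $f^m_{\pi_j}$ over $j,m\in\mathcal M$.

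### F.1 Residuals and an Ideal Population

Use the test of `G-WORK`, with the two-way forecast for $g_h$. A local agent can run this test with its own state in place of the poll. For a profile $p$, define the *residual*
$$\rho_p(m)=\mathbb E\,\mathrm{TV}(q^m,q^\star)=\max_{m'}\mathbb E\big[q^m(E)-\mathbf 1_E(y)\big].$$
The equality holds when $\star\in\mathcal M$. Agents estimate the residual by replacing the last expectation with an average over episodes.

Redefine $\alpha_h$ as $\frac12\|\sum_x\mu^\star_{h-1}(x)v_g(\cdot\mid g_{h-1},b_{h-1},x)\|_1$, and let $N_p(v)=\frac1{2H}\mathbb E\sum_h(\alpha_h+\kappa_h)$. This is again a seminorm bounded by $\|\cdot\|$. The TV error of the forecast for $g_h$ differs from $\alpha_h$ by at most $\Delta_{h-1}$. With (2) and the chain bound, this gives
$$N_p(m-\star)\le3\rho_p(m),\qquad|J_m(p)-J_\star(p)|\le6H^3N_p(m-\star).\tag{6}$$

Each global transition can be generated by consulting one hidden, uniformly random agent. Including polls, there are at most $HT$ consultations. Draw their indices in advance, together with a tagged agent whose reward we measure. Conditioning on all these indices being distinct changes the gap by at most $2H(HT)^2/n$.

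Only $O(H^2T^2)$ random state draws now matter. Coupling them and using (6), we may assume $\star\in\mathcal M$ at a cost of $O(1/T)$.

An agent affects nobody before it is consulted. Given the seed and the global agent's history, the unconsulted agents are therefore i.i.d. A *run* is a stretch of episodes in which each agent repeats one plan or rule of its own. Its paths are conditionally i.i.d. Their law $Q$ is determined by the plan and by the distribution of an unconsulted agent's rule. If all agents later replay their choices from that run, the law is again $Q$.

Hoeffding's inequality and a union bound show that, except with probability $O(1/T)$, the following estimates from $u$ episodes of a run all have error at most $\epsilon(u)$:

- the empirical path law, in the above distance;
- each unconsulted agent's average reward, whose mean is $\mathbb E_Qf^\star_\pi$;
- the residual estimates of the global and unconsulted agents, if all agents play the same profile.

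For the analysis, replace any private estimate that violates its bound by the true quantity. The same union bound applies to this modified process, so the two processes agree except with probability $O(1/T)$. Private estimates are now surely accurate, and the unconsulted agents remain conditionally i.i.d. We work on the event that the empirical path laws are accurate too.

### F.2 A Learner on Which the Agents Usually Agree

The learner has levels $j=0,\dots,\bar\ell$. Level $j$ has $\lceil2\lambda\rceil$ slots of $u_j$ episodes each. The *penalty* of $m$ is the maximum of $\rho_p(m)/\epsilon(u)$ over earlier slots, where $p$ and $u$ are the slot's profile and length. It is initially zero.

At level $j$, call a pair $(m,m')$ *discordant* if $|J_m(p_m)-J_{m'}(p_m)|>H2^{-j}$. In slot $s$, the seed supplies two things:

- a uniform threshold $\theta_s\in[(S-s+1)M,\,(S-s+2)M]$;
- a list of all pairs, with the discordant ones first and each group in uniformly random order.

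Let $\mathrm{first}(\theta)$ be the first pair whose two penalties are at most $\theta$. The *ideal learner* picks $(m,m')=\mathrm{first}(\theta_s)$ and plays $p_m$. Actual agents use their estimated penalties.

**Lemma F.1.** *For any thresholds and lists, the ideal learner loses at most $4\eta(u_j)$ per episode at level $j$. In the last slot of level $j$, its model satisfies $|J_m^*-J^*|\le\eta(u_j)$.*

*Proof.* Suppose slot $s$, at level $j$, picks a discordant pair. By (6), one of its members $\star+v_s$ has $N_{p}(v_s)\ge2^{-j}/(12H^2)$ for the slot's profile $p$. Scale each slot's seminorm by $2^{j-\bar\ell}$, where $j$ is that slot's level, and call the result $\bar N_s$. With $A=4^{-\bar\ell}/(144H^4)$, we get $\bar N_s(v_s)^2\ge A$.

This member has penalty at most $2SM$. So (6) and the choice of $B$ give
$$\sum_{r<s}\bar N_r(v_s)^2\le72S^3M^2H^2\lambda\,4^{-\bar\ell}/B\le A.$$
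At most $T$ slots are played. By Lemma A.2, the number of discordant picks is at most $4d\log(1+T/A)<2\lambda$.

Every completed level therefore has a slot in which no discordant pair survives the threshold. The set of survivors only shrinks, and it always contains $\star$. From that slot on, the pairs $(m,\star)$ and $(\star,m)$ show that every survivor satisfies
$$|J_m^*-J_\star(p_m)|\le H2^{-j},\qquad J_m^*\ge J_m(p_\star)\ge J^*-H2^{-j}.$$
This proves the second claim, and the first claim for level $j+1$. The first claim is trivial at level 0. ∎

Call a slot *clear* if $\mathrm{first}(\theta_s-3)=\mathrm{first}(\theta_s+3)$. The map $\mathrm{first}$ changes only at record minima, along the list, of the larger penalty of a pair. The expected number of records is at most $2(1+2\log|\mathcal M|)\le\lambda$. A slot is therefore unclear with probability at most $6\lambda/M=1/(4S)$. Call a seed *good* if all slots of the ideal learner are clear. A seed is good with probability at least $3/4$.

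Suppose the earlier slots were played in agreement. Then every estimated penalty has error at most 1. An agent's pick at threshold $\theta$ thus lies, in the list, between $\mathrm{first}(\theta+1)$ and $\mathrm{first}(\theta-1)$. Call an agent *alarmed* if its picks at $\theta_s-2$ and $\theta_s+2$ differ. Two facts follow.

- **(a)** In a clear slot, nobody is alarmed.
- **(b)** If some agent is not alarmed, then $\mathrm{first}(\theta_s-1)=\mathrm{first}(\theta_s+1)$, so every agent makes the ideal pick.

### F.3 Phase I: Before a Channel Is Found

Epoch $\ell=0,1,\dots$ consists of $\lceil16\log T\rceil$ *attempts*. Each attempt restarts the learner with a fresh seed and runs it through level $\ell$. A slot of level $j$ is played as runs of lengths $1,4,16,\dots,u_j$, and only the last run feeds the penalties. Except with probability $1/T$, most seeds in every epoch are good. We assume this below.

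Each agent starts a slot with its part of the profile it picked. In epochs $\ell\ge1$, it may switch to a fallback for the rest of the slot. Let $\bar\phi$ be the average of $\phi$ in the run just completed, of length $u$.

- The global agent switches to $\sigma^0$ if its average reward was below $\bar\phi-40\eta(u)$.
- A local agent switches if its average reward was below $\hat J-\bar\phi-40\eta(u)$. Here $\hat J$ is the median of $J_m^*$ over its final picks in the previous epoch's attempts. Its fallback is the rule that earned it most in the final runs of those attempts.

Everyone also monitors the paths. Phase I ends as soon as the current run, after $u$ episodes, has empirical law at distance more than $6\epsilon(u)$ from that of the first $u$ episodes of an earlier run. Call the earlier run $\mathsf R_0$, the current run $\mathsf R_1$, and this length $u^*$.

The laws of $\mathsf R_0$ and $\mathsf R_1$ are more than $4\epsilon(u^*)$ apart. On the other hand,
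$$\text{two Phase I runs of at least }u\text{ episodes have laws within }12\epsilon(u).\tag{7}$$
This is trivial for $u=1$. For $u\ge2$, the monitor did not fire at $u-1$, so the distance is at most $8\epsilon(u-1)$.

**Lemma F.2.** *Every attempt with a good seed follows the ideal learner without switches, unless Phase I ends during it. In epoch $\ell\ge1$, every local agent has $|\hat J-J^*|\le2\eta(u_\ell)$.*

*Proof.* Use induction on the epoch. The bound on $\hat J$ follows from Lemma F.1 and the majority of good seeds in the previous epoch. By (a) and (b), the picks are ideal as long as nobody switches.

Consider a run of length $u$ and law $Q$ in which all agents play the ideal profile $(\sigma,\pi)$. By Lemma F.1,
$$\mathbb E_Q[\phi_\sigma+f^\star_\pi]\ge J^*-4\eta(u).\tag{8}$$
Since $\phi_\sigma\le\phi$, every local agent's average is at least $\hat J-\bar\phi-8\eta(u)$. No local agent switches.

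If the global agent switches, then $\mathbb E_Q[\phi-\phi_\sigma]>38\eta(u)$. By (8), $\mathbb E_Q[\phi+f^\star_\pi]>J^*+34\eta(u)$. The next run plays the profile $(\sigma^0,\pi)$, so its law $Q'$ satisfies $\mathbb E_{Q'}[\phi+f^\star_\pi]\le J^*$. Thus $Q$ and $Q'$ are more than $17\epsilon(u)$ apart. By (7), Phase I ends during that run. ∎

**Lemma F.3.** *Consider any Phase I run that lasts $u$ episodes and has law $Q$. The plan $\sigma$ and every rule $\pi$ in use satisfy*
$$\mathbb E_Q\phi_\sigma\ge\mathbb E_Q\phi-O(\eta(u)),\qquad\mathbb E_Qf^\star_\pi\ge J^*-\mathbb E_Q\phi-O(\eta(u)).\tag{9}$$

*Proof.* The claim is trivial if $u\le B$. This covers epoch 0 and the first run of every slot.

An agent that has not switched passed its check in the preceding run, whose length was at least $u/4$. Accuracy of the estimates, Lemma F.2 and (7) give (9) for that agent. The global fallback satisfies (9) exactly.

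For a local fallback, consider the final run of a good attempt in the previous epoch. Its length is at least $u/4$, and by (8) its rule satisfies (9) under that run's law. The fallback earned at least as much in a run of the same length. Accuracy and (7) transfer the bound to $Q$. ∎

Adding the two inequalities in (9) shows that the run loses $O(u\,\eta(u))=O(H\sqrt{Bu})$, whether or not the agents agree. Phase I has $\tilde O(S)$ runs, so its total loss is $\tilde O(H\sqrt{BST})$.

### F.4 Phase II: Voting

If Phase I ends, the agents restart the learner and play each slot as a single run, without fallbacks. Before each slot they hold a *vote* of at most $u^*$ episodes. Alarmed agents replay their choice from $\mathsf R_1$, and the others replay their choice from $\mathsf R_0$.

The vote *fails* as soon as its empirical law, after $u$ episodes, is more than $2\epsilon(u)$ from that of the first $u$ episodes of $\mathsf R_0$. The agents then redraw the slot's threshold and list, and vote again. If the vote does not fail, they play the slot.

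If everybody is alarmed, the vote has the law of $\mathsf R_1$ and fails by episode $u^*$. By (b), every slot that is played therefore uses the ideal pick. Lemma F.1 bounds the total loss in these slots by $4H\sqrt{BST}$. The slots suffice to fill the remaining time, since $u_{\bar\ell}\ge T$.

If nobody is alarmed, the vote has the law of $\mathsf R_0$ and does not fail. By (a), the expected number of votes on our event is at most $2S$.

Finally, consider a vote that lasts $u\le u^*$ episodes. It did not fail at $u-1$, so its law is within $6\epsilon(u)$ of the law of $\mathsf R_0$. By (7), it is within $18\epsilon(u)$ of the law of $\mathsf R_1$. Every replayed choice satisfied (9) in its original run, so it satisfies (9) in the vote as well. The vote thus loses $O(H\sqrt{Bu})$, however the agents split. By Cauchy–Schwarz, all votes together lose $O(H\sqrt{BST})$ in expectation.

The total loss is $\tilde O(H\sqrt{BST})=\tilde O(H^4d^{9/2}\sqrt T)$. With the reductions of Section F.1, this proves Theorem 4.7. ∎

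## G Limitations and Future Work

The protocols enumerate models and plans, so their running time is exponential or worse. They use memory and episodic resets. We do not claim that the memoryless policies of [1] can attain the optimum. We have not optimized the powers of $H$, the dependence on the state-space sizes in the tabular case, or the exponents and population size in Theorem 4.7.

Some condition like Assumption 2.1 is needed to compete with the centralized optimum. Suppose that in each episode half the agents start with the same fresh random bit. The other half each choose a bit at step 1, and the global agent chooses $g_2$. An agent earns 1 if its bit equals $g_2$. A centralized team earns 1. Without messages, the chosen bits are independent of the random one, so the team earns at most $3/4$.

Two questions remain open. One is whether the rate $d/\sqrt T$ is attainable under two-way coupling. The other is whether square-root rates survive when local agents interact directly, outside any commonly observed state.
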